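\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\as}{\alpha^\star}
\newcommand{\ts}{\theta^\star}
\newcommand{\eps}{\varepsilon}

\title{Learning from a Vanishing Fraction of Clean Samples\\ via Centered Iterative Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized linear regression in which each response is clean with probability $\as$ and is otherwise replaced by a random output from an unknown distribution. Shen and Sanghavi proved that iterative trimmed loss minimization converges linearly here when $\as$ exceeds a constant threshold, to an error that does not vanish with the sample size. We remove both the threshold and the error floor by doubly centering the matrix of trimmed residuals. For Gaussian features, symmetric noise, and noise level $\sigma$ below a small constant times $\|\ts\|$, our polynomial-time algorithm needs $n=O(d/{\as}^2)$ samples and converges linearly to error
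$O\big(\sigma\sqrt{d/(\as n)}\,\sqrt{1+\sigma/(\as\|\ts\|)}\big)$ when $d\ge\log n$.
It is not told $\as$, the noise, or the output distribution. We prove that this rate is minimax optimal, and that the sample requirement matches a statistical query lower bound up to a logarithm. The convergence theorem also covers fixed regular feature matrices, non-linear links, and additional arbitrary corruptions.
\end{abstract}

\section{Introduction}

A bad label often has nothing to do with the input it is attached to. Records are linked to the wrong person, sensors return default values, and annotators answer without looking. Such {\bf random outputs} may outnumber the clean samples, and their distribution is rarely known.

Shen and Sanghavi \cite{SS} analyzed Iterative Trimmed Loss Minimization (ITLM), which repeatedly refits the model on the samples of smallest loss. Their Theorem 7 covers linear regression with clean fraction $\as>c_{\mathtt{th}}$ and $n=\Omega(d\log d)$. It gives linear convergence to an error of order $\sigma$ for arbitrary corruptions, and of order $\sigma^{3/2}$ for sub-Gaussian random outputs at unit signal strength. This error remains as $n\to\infty$, and their experiments indicate that ITLM is indeed inconsistent. The threshold is also intrinsic to the trimmed loss: if the bad outputs all equal $0$ and form a majority, then $\theta=0$ has zero trimmed loss.

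Our {\bf key observation} concerns the $n\times n$ matrix whose $(i,j)$ entry is the trimmed residual of response $i$ against prediction $j$. ITLM uses only its diagonal. In expectation, the random outputs contribute a matrix with identical rows. At the true parameter, and for symmetric noise, the clean samples contribute an antisymmetric matrix. Subtracting row and column means, and adding back the grand mean, leaves a zero diagonal in both cases. This gives a trimmed gradient that is exactly unbiased at the ground truth, whatever the number and distribution of the random outputs.

{\bf Our contributions} are the following.\\
{\bf (a)} In {\bf Sections \ref{sec:setup} and \ref{sec:algo}}, we define this centered gradient and an iterative algorithm that uses it.\\
{\bf (b)} In {\bf Section \ref{sec:glm}}, we prove linear convergence for clean fractions down to order $\sqrt{d/n}$, with no assumption on the output distribution. For symmetric noise the error floor disappears. For Gaussian features and $\sigma\lesssim\as\|\ts\|$, the error is of the same order as that of an oracle that knows which samples are clean.\\
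{\bf (c)} In {\bf Section \ref{sec:lower}}, we prove a matching minimax lower bound on the error, and a statistical query lower bound on the sample size.

\paragraph{Notations} We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_n=\|v\|/\sqrt n$ for $v\in\R^n$, and $\bar v$ for the average of $v_1,\dots,v_n$. \emph{W.h.p.} means with probability $1-O(n^{-10})$. In the upper bounds we assume $d\ge\log n$; otherwise replace $d$ by $\lceil\log n\rceil$. The constants $c,C$ may change between lines and depend only on the link and the regularity constants of the features.

\section{Related Work}

\paragraph{Robust regression} Iterative trimming descends from least trimmed squares \cite{Rou} and was analyzed in \cite{BJK,SS}. For a small corrupted fraction $\eps$, Awasthi et al.\ \cite{ADKS} improved its error to $O(\sigma\eps\log(1/\eps))$. Huber regression attains $O(\sigma\eps\sqrt{\log(1/\eps)})$ \cite{PJL}. With Gaussian features, $\ell_1$ regression tolerates a fraction $0.239$ of adversarial responses \cite{DMT,KP}. Noiseless recovery is possible up to one half when the corrupted positions are random \cite{DPT}. Optimal rates for responses contaminated in a feature-dependent way are studied in \cite{DGKPX}. All of these need a clean majority. List-decodable regression \cite{KKK} does not, but it returns a list and has statistical query complexity $d^{\mathrm{poly}(1/\as)}$ \cite{DKPPS}.

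\paragraph{Oblivious outliers} When feature-independent corruptions are \emph{added} to the responses, consistent estimation is possible with few clean samples \cite{SBRJ}, at the rate $\sigma\sqrt{d/n}/\as$ \cite{DNS}. A random output instead \emph{replaces} the response. Its additive corruption $r-x^\top\ts$ depends on the features, so those results do not apply. For the additive model, \cite{DGKLP} prove a statistical query bound $\tilde\Omega(\sqrt d/{\as}^2)$ and conjecture linear dependence on $d$. We obtain linear dependence for random outputs.

\paragraph{Mixtures and single-index models} Mixed linear regression with Gaussian features can now be learned in polynomial time \cite{CQW}. There every sample follows a linear model with a common Gaussian noise. With Gaussian features our model is also a single-index model, so the direction of $\ts$ can be estimated by least squares \cite{PV}. That error does not vanish with $\sigma$. For mismatched records, \cite{SDB} fit a two-component pseudo-likelihood by EM. We know of no earlier efficient algorithm that attains the optimal rate for unknown random outputs and small $\as$.

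\paragraph{Noisy labels, and ideas we borrow} Subtracting the loss on mismatched feature--label pairs is the peer loss of Liu and Guo \cite{LG}. It corresponds to removing column means only, which leaves a bias in regression. Double centering is the classical projection of \cite{Hoe}, and symmetry was used to identify semiparametric mixtures in \cite{BDV}. Our trimming function is of Hampel's redescending type \cite{Ham}, and the initialization runs GLM-tron \cite{KKKS}. The statistical query proof combines a hidden direction, as in \cite{DKS}, with the discrimination norm argument of \cite{FPV}.

\section{Setup and the Centered Trimmed Gradient}\label{sec:setup}

The features $x_1,\dots,x_n\in\R^d$ are fixed, and any embedding is absorbed into them. After a change of basis, $\frac1n\sum_i x_ix_i^\top=I$. The link $\omega$ is known and has slopes between two positive constants. By shifting and scaling the responses, we take $\omega(0)=0$ and slopes in $[a,1]$. Write
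\[
m_i=m_i(\theta)=\omega(x_i^\top\theta),\qquad m_i^\star=m_i(\ts),\qquad \rho=\|\ts\|.
\]
The responses are generated independently:
\begin{equation}\label{eq:model}
\begin{aligned}
y_i&=m_i^\star+e_i &&\text{with probability }\as &&\text{(clean samples)},\\
y_i&=r_i &&\text{with probability }1-\as &&\text{(random outputs)}.
\end{aligned}
\end{equation}
The $e_i$ are copies of a variable $e$ with $\E|e|\le\sigma$. The $r_i$ follow a common distribution $G$, which is arbitrary. This includes the bad responses $r+e$ of \cite{SS}. If $\omega$ is not the identity, we choose the upper bound $\sigma$ to be at least $2^{-n}\rho$.

An adversary who sees everything may then rewrite $\eps n$ responses. Expectations of statistics always refer to the data before this step.

For a cutoff $\tau\ge0$, let
\[
h_\tau(z)=\begin{cases} z,&|z|\le\tau,\\ \mathrm{sign}(z)(2\tau-|z|),&\tau<|z|\le2\tau,\\ 0,&|z|>2\tau.\end{cases}
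\]
This is the hard-trimmed residual $z\one\{|z|\le s\}$ averaged over $s\in[\tau,2\tau]$ with density $2\tau/s^2$. For the identity link, $\frac1n\sum_i h_\tau(y_i-m_i)x_i$ is therefore a smoothed ITLM gradient step. For an $n\times n$ matrix $A$, define its doubly centered diagonal by
\[
\mathcal D(A)_i=A_{ii}-\frac1n\sum_j(A_{ij}+A_{ji})+\frac1{n^2}\sum_{j,k}A_{jk}.
\]
The {\bf centered trimmed gradient} is
\[
g(\theta,\tau)=\frac1n\sum_i\mathcal D(A)_i\,x_i,\qquad A_{ij}=h_\tau\big(y_i-m_j(\theta)\big).
\]

\begin{lemma}[{\bf unbiasedness}]\label{lem:mean}
Let $\tilde h(z)=\E h_\tau(z+e)$ and $M_{ij}=\tilde h(m_i^\star-m_j)$. For every $G$,
\[
\E g(\theta,\tau)=\frac{\as}{n}\sum_i\mathcal D(M)_i\,x_i .
\]
If $e$ is symmetric, then $\E g(\ts,\tau)=0$ for every $\tau$.
\end{lemma}

\section{Centered Iterative Trimming}\label{sec:algo}

ITLM sets its cutoff at a quantile of the residuals. When most samples are bad, that quantile says little about the clean ones. We instead count how many samples are fitted \emph{in excess of chance}:
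\[
H(\theta,s)=\frac1n\sum_i\one\{|\omega^{-1}(y_i)-x_i^\top\theta|\le s\}-\frac1{n^2}\sum_{i,j}\one\{|\omega^{-1}(y_i)-x_j^\top\theta|\le s\}.
\]
The algorithm uses two constants, $\mu=a\gamma$ and $\beta=\mu^2/100$, where $\gamma$ is the regularity constant of Definition \ref{def:reg}.

\begin{algorithm}[h]
\caption{Centered ITLM}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples $\{(x_i,y_i)\}_{i=1}^n$, number of rounds $T$
\STATE $\mathcal C\leftarrow\mathtt{Candidates}$; \quad $\hat\alpha\leftarrow\max_{\theta\in\mathcal C,\,s\ge0}H(\theta,s)$
\STATE Define $s(\theta)=\min\{s\ge0: H(\theta,s)\ge(1-4\beta)\hat\alpha\}$, with $\min\emptyset=\infty$
\STATE \textbf{Initialize:} $\theta_0\leftarrow\arg\min_{\theta\in\mathcal C}s(\theta)$
\FOR{$t=0,\dots,T-1$}
\STATE $\tau_t\leftarrow\inf\{2^k:k\in\mathbb Z,\ 2^k\ge4s(\theta_t)\}$ \quad (stop if $\tau_t=\infty$ or $\hat\alpha=0$)
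\STATE $\theta_{t+1}\leftarrow\theta_t+\frac{\mu}{8\hat\alpha}\,g(\theta_t,\tau_t)$
\ENDFOR
\STATE \textbf{Return:} $\theta_T$
\end{algorithmic}
\end{algorithm}

Let $\chi_W$ denote clipping to $[-W,W]$. Random outputs shrink the mean of $\chi_W(y_i)$ by the factor $\as$ and shift it by a constant. The initialization tries a grid of ways to undo both effects.

\begin{algorithm}[h]
\caption{$\mathtt{Candidates}$}\label{alg:init}
\begin{algorithmic}[1]
\STATE $N\leftarrow\lceil\sqrt n\rceil$; \quad $\mathcal C\leftarrow\emptyset$
\FOR{$W\in\{6|y_l|/\mu:1\le l\le n\}$, $k\in\{1,\dots,N\}$, $j\in\{-N,\dots,N\}$}
\STATE $\tilde y_i\leftarrow \frac{jW}{N}+\frac Nk\big(\chi_W(y_i)-\frac1n\sum_l\chi_W(y_l)\big)$ for all $i$; \quad $\theta\leftarrow0$
\STATE Repeat $\lceil64\mu^{-2}\log n\rceil$ times: $\theta\leftarrow\theta+\frac{\mu}{8n}\sum_i\big(\tilde y_i-\chi_W(m_i(\theta))\big)x_i$
\STATE Add $\theta$ to $\mathcal C$
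\ENDFOR
\STATE \textbf{Return:} $\mathcal C$
\end{algorithmic}
\end{algorithm}

The step function $H(\theta,\cdot)$ is computed by sorting $n^2$ numbers. So each round costs $O(n^2\log n)$ operations, and the initialization costs $O(n^4\log n)$. We have not optimized these costs.

\section{Theoretical Guarantees for Generalized Linear Models}\label{sec:glm}

As in \cite{SS}, let $\psi^-(k)$ and $\psi^+(k)$ be the smallest and largest eigenvalues of $\sum_{i\in S}x_ix_i^\top$ over all sets $S$ of size $k$.

\begin{definition}\label{def:reg}
The features are \emph{regular} if $\psi^-(\lceil(1-\gamma)n\rceil)\ge\gamma n$ for a constant $\gamma\in(0,1/2]$. They are \emph{strongly regular} if, in addition, $\psi^+(k)\le K(d+k\log(\mathrm en/k))$ for all $k$ and a constant $K$.
\end{definition}

Regularity follows from the feature assumption of \cite{SS}. Strong regularity holds w.h.p.\ for sub-Gaussian features when $n\ge Cd$. We measure how concentrated the clean signal is by
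\[
Q(s)=\max_{z\in\R}\frac1n\big|\{i:|m_i^\star-z|\le s\}\big| .
\]
We first describe one update in expectation.

\begin{lemma}[{\bf one step}]\label{lem:step}
Let the features be regular and $e$ symmetric. Suppose that $\Pr[|e|>\tau/2]\le16\beta$, that $Q(2\tau)\le\beta$, and that $|m_i^\star-m_i(\theta)|\le\tau/2$ for at least $(1-\gamma)n$ indices. Then for every $\eta\in[\mu/16,3\mu/16]$,
\[
\Big\|\theta+\frac{\eta}{\as}\E g(\theta,\tau)-\ts\Big\|\le\Big(1-\frac{\mu^2}{64}\Big)\|\theta-\ts\| .
\]
\end{lemma}

The contraction factor involves neither $\as$ nor $G$. The clean fraction matters only through the relative size of the sampling error and of the adversary's influence. We denote this by
\[
\nu=\frac{\sqrt{d/n}+\bar\eps}{\as},\qquad\text{where }\ \bar\eps=\eps+\sqrt{\eps\,\psi^+(\eps n)/n}.
\]

\begin{theorem}[{\bf random outputs and arbitrary corruptions}]\label{thm:main}
There are constants $c_0,C>0$ such that the following holds for every $\as\in(0,1]$ and every $G$. Suppose the features are regular and
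\begin{equation}\label{eq:spread}
Q(\sigma+\nu\rho)\le c_0 .
\end{equation}
Then Algorithm \ref{alg:main} satisfies $\|\theta_0-\ts\|\le C(\sigma+\nu\rho)$ and, for all $t$,
\[
\|\theta_{t+1}-\ts\|\le\Big(1-\frac{\mu^2}{128}\Big)\|\theta_t-\ts\|+C\xi\sigma
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] For any noise: w.h.p., with $\xi=1$.
\item[(b)] For symmetric noise: w.h.p., with $\xi=(\sqrt{d/n}+\bar\eps)/\as$.
\item[(c)] For symmetric noise and strongly regular features: with probability at least $0.98$, with
\[
\xi=\frac1{\as}\Big(\sqrt{(\as+Q(\sigma))\,d/n}+\bar\eps\Big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[{\bf sub-Gaussian features}]\label{cor}
Let the $x_i$ be i.i.d., isotropic and $O(1)$-sub-Gaussian, and let $x_i^\top\ts/\rho$ have density $O(1)$. Let $e$ be symmetric. Suppose
\[
n\ge Cd/{\as}^2,\qquad \sigma\le c\rho,\qquad \eps\sqrt{\log(\mathrm e/\eps)}\le c\,\as .
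\]
Run Algorithm \ref{alg:main} on the whitened features. With probability at least $0.95$, for all $T$,
\[
\|\theta_T-\ts\|\le C\rho\,\mathrm e^{-cT}+C\sigma\sqrt{\frac{d}{\as n}\Big(1+\frac{\sigma}{\as\rho}\Big)}+C\sigma\,\frac{\eps\sqrt{\log(\mathrm e/\eps)}}{\as}.
\]
\end{corollary}

\paragraph{Remarks}\mbox{}\\
{\bf (1)} Compared with Theorem 7 of \cite{SS}, the threshold $c_{\mathtt{th}}$ is replaced by $C\sqrt{d/n}$, and the outputs need not be sub-Gaussian. For $\eps=0$ the error tends to zero at the parametric rate. For $\sigma=0$ and the identity link, the iterates converge to $\ts$ itself.\\
{\bf (2)} When $\sigma\le\as\rho$ and $\eps=0$, the error is $O(\sigma\sqrt{d/(\as n)})$, the rate of least squares on the clean samples alone. This is smaller by a factor $\sqrt{\as}$ than the rate for additive oblivious outliers.\\
{\bf (3)} Condition (\ref{eq:spread}) does not appear in \cite{SS}. For Gaussian features, its requirement on the noise is $\sigma\le c\rho$. Outside that range the zero vector already has error $O(\sigma)$. Some condition beyond regularity is necessary for consistency. To see this, take $d=1$, $x_i=\pm1$ and the identity link. The following two models then generate the same data:
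\[
\ts=1,\ e\sim\mathrm{Unif}\{\pm1\},\ \as=\tfrac12,\ G=\mathrm{Unif}\{\pm2\};\qquad
\ts=2,\ e=0,\ \as=\tfrac14,\ G=\mathrm{Unif}\{0,\pm2\}.
\]
{\bf (4)} We do not claim a better breakdown point for purely arbitrary corruptions. Also, our contraction factor is a constant, whereas the factor in \cite{SS} for random outputs shrinks near $\ts$.

\section{Lower Bounds}\label{sec:lower}

In this section $x_i\sim\mathcal N(0,I_d)$, the link is the identity, $e\sim\mathcal N(0,\sigma^2)$ and $\eps=0$. The estimator knows $\as$, $\sigma$ and $G$.

\begin{theorem}[{\bf optimal error}]\label{thm:minimax}
Let $d\ge4$, $n\ge d/{\as}^2$, $0<\sigma\le\rho$ and $G=\mathcal N(0,100\rho^2)$. For every estimator $\hat\theta$ there is a $\ts$ with $\rho/2\le\|\ts\|\le2\rho$ such that, with probability at least $1/2$,
\[
\|\hat\theta-\ts\|\ge c\,\sigma\sqrt{\frac{d}{\as n}\Big(1+\frac{\sigma}{\as\rho}\Big)} .
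\]
\end{theorem}

A statistical query algorithm sees the data through the oracle $\mathrm{VSTAT}(n)$ of \cite{FGRVX}. It submits a function $f(x,y)\in[0,1]$, whose mean is some $p$, and receives a value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

\begin{theorem}[{\bf sample size}]\label{thm:sq}
Let $\ts$ be uniform on the sphere of radius $\rho>0$. Let $\sigma\ge0$ and $G=\mathcal N(0,\rho^2+\sigma^2)$. There is a valid $\mathrm{VSTAT}(n)$ oracle against which any algorithm with $q$ queries achieves $\|\hat\theta-\ts\|\le\rho/2$ with probability at most
\[
(2q+1)2^{-k},\qquad k=\Big\lfloor\min\Big\{\frac d8,\ \frac{d}{24\,n{\as}^2}\Big\}\Big\rfloor .
\]
\end{theorem}

\paragraph{Remark} With $\mathrm{poly}(d)$ queries one therefore needs $n=\Omega(d/({\as}^2\log d))$. This barrier is not information-theoretic. For $\sigma=0$, almost surely any $d+1$ samples that fit one linear model are all clean, so exhaustive search succeeds with $O(d/\as)$ samples.

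\section{Discussion}

The threshold and the error floor of iterative trimming under random outputs both come from a bias in the trimmed gradient. The off-diagonal residuals measure this bias, and removing it gives the optimal rate. Our results are theoretical, and we report no experiments.

We leave open the optimal rate for asymmetric noise, and the optimal rate for noise comparable to the signal when $\as$ is unknown. The cancellation in Lemma \ref{lem:mean} uses nothing about the form of the predictions $m_i$. It would be interesting to test it on the neural network tasks of \cite{SS}.

\appendix

\section{Properties of the Centered Trimmed Gradient}

Throughout the proofs, $\Delta=\ts-\theta$ and $\delta_i=m_i^\star-m_i$. Then $\delta_i=a_i\,x_i^\top\Delta$ for some $a_i\in[a,1]$, so $\|\delta\|_n\le\|\Delta\|$. Whitening gives $\|\frac1n\sum_iv_ix_i\|\le\|v\|_n$ for all $v\in\R^n$, and in particular $\|\bar x\|\le1$. For $\eta\in[\mu/16,3\mu/16]$ we have $\eta\mu-4\eta^2\ge3\mu^2/64$. Expanding the square therefore gives
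\begin{equation}\label{eq:contract}
\langle V,\Delta\rangle\ge\tfrac\mu2\|\Delta\|^2\ \text{ and }\ \|V\|\le2\|\Delta\|\quad\Longrightarrow\quad\|\Delta-\eta V\|\le\big(1-\tfrac{\mu^2}{64}\big)\|\Delta\| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
For all $i,j$, including $i=j$,
\[
\E A_{ij}=\as M_{ij}+(1-\as)\,\E_{r\sim G}\,h_\tau(r-m_j).
\]
The last term depends only on $j$, and the linear map $\mathcal D$ sends such matrices to zero. If $e$ is symmetric, then $\tilde h$ is odd. At $\theta=\ts$ the matrix $M$ is then antisymmetric, so $\mathcal D(M)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
If $\tau=0$, regularity forces $\Delta=0$ and there is nothing to prove. Let $\tau>0$ and $b_i=\frac1n\sum_j(M_{ij}+M_{ji})$. Then $\mathcal D(M)_i=\tilde h(\delta_i)-(b_i-\bar b/2)$.

\textbf{Step I: the diagonal.} Let $p=\Pr[|e|>\tau/2]$. We claim that for $z\ne0$,
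\[
\tilde h(z)/z\ge\one\{|z|\le\tau/2\}-2p .
\]
Since $\tilde h$ is odd, we may take $z>0$. If $z\le\tau/2$, the difference $h_\tau(z+e)-h_\tau(e)$ equals $z$ when $|e|\le\tau/2$, and is always at least $-z$. Its mean is $\tilde h(z)$, so $\tilde h(z)\ge(1-2p)z$. If $z>\tau/2$, then $h_\tau(z+e)\ge0$ unless $e<-z$, so $\tilde h(z)\ge-\tau p\ge-2pz$. This proves the claim. With regularity it gives
\[
\frac1n\sum_i\tilde h(\delta_i)\,x_i^\top\Delta\ge(\mu-32\beta)\|\Delta\|^2 .
\]
Also $|\tilde h(\delta_i)|\le|\delta_i|$, because $\tilde h$ is odd and $1$-Lipschitz.

\textbf{Step II: the centering terms.} Put $D_{ij}=m_i^\star-m_j^\star$ and
\[
k_{ij}=\int_0^1\Pr\big[|D_{ij}+s\delta_j+e|\le2\tau\big]\,ds\in[0,1].
\]
For each $j$ we have $\frac1n\sum_ik_{ij}\le Q(2\tau)\le\beta$. Since $|h_\tau'(z)|\le\one\{|z|\le2\tau\}$, we have $|M_{ij}-\tilde h(D_{ij})|\le k_{ij}|\delta_j|$. Moreover $\tilde h(D_{ij})+\tilde h(D_{ji})=0$. Hence
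\[
|b_i|\le\frac1n\sum_jk_{ij}|\delta_j|+\beta|\delta_i| .
\]
By Jensen's inequality, the first term has squared $\|\cdot\|_n$-norm at most $n^{-2}\sum_{i,j}k_{ij}\delta_j^2\le\beta\|\Delta\|^2$. Therefore
\[
\|b-(\bar b/2)\one\|_n\le\|b\|_n\le2\sqrt\beta\,\|\Delta\| .
\]

Now let $V=\E g/\as$. The two steps give $\|V\|\le2\|\Delta\|$ and $\langle V,\Delta\rangle\ge(\mu-32\beta-2\sqrt\beta)\|\Delta\|^2$. Since $\mu\le1/2$, we have $32\beta+2\sqrt\beta\le0.36\mu$. Apply (\ref{eq:contract}).
\end{proof}

\section{Proofs for the Centered ITLM Algorithm}

We use three standard facts from \cite{Ver}.
\begin{enumerate}
\item[(F1)] Let $p_1,\dots,p_n$ be independent random points in $\R^{d+1}$, and let $v$ be fixed with $\|v\|_n\le1$. With the supremum over open and closed halfspaces $B$,
\[
\E\sup_B\Big|\frac1n\sum_iv_i\big(\one\{p_i\in B\}-\Pr[p_i\in B]\big)\Big|\le C\sqrt{d/n}.
\]
This is symmetrization followed by Dudley's inequality (Theorem 8.1.3). The VC covering bound (Theorem 8.3.18) is applied to the measure with masses proportional to $v_i^2$.
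\item[(F2)] Let $Z$ be a continuous process on a ball of radius $r$ in $\R^d$ that vanishes at the center. Suppose its increments have sub-Gaussian norm at most $L\|\theta-\theta'\|$. Then $\sup|Z|\le CLr(\sqrt d+t)$ with probability at least $1-2\mathrm e^{-t^2}$ (Theorem 8.1.6).
\item[(F3)] Let $X$ be a $k\times d$ matrix with independent isotropic $O(1)$-sub-Gaussian rows. With probability at least $1-2\mathrm e^{-t^2}$, every unit $u$ has $|\,\|Xu\|-\sqrt k\,|\le C(\sqrt d+t)$ (Theorem 4.6.1).
\end{enumerate}

In the lemmas below, the hypotheses of Theorem \ref{thm:main} are in force. The constants $C$ do not depend on $c_0$, which is chosen last and is at most $1/4$. We call $\tau$ \emph{dyadic} if it is an integer power of two.

Put $w=\sigma+\nu\rho$. Covering an interval by shorter ones gives $Q(ks)\le\lceil k\rceil Q(s)$. By Markov's inequality, $3/4\le Q(2\rho)\le(2\rho/w+1)c_0$. Hence
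\begin{equation}\label{eq:small}
w\le4c_0\rho,\qquad \nu\le4c_0,\qquad Q(kw)\le\lceil k\rceil c_0\quad\text{for all }k>0 .
\end{equation}
We will also write $g$ as a sum over the rows of $A$, which are independent before the adversary acts:
\begin{equation}\label{eq:rows}
g=\frac1n\sum_iV_i,\qquad V_i=A_{ii}x_i-\frac1n\sum_{\pi}A_{i\pi(i)}\,(x_i+x_{\pi(i)}-\bar x).
\end{equation}
Here $\pi$ ranges over the $n$ cyclic shifts of the indices. For a unit vector $u$, this expresses $u^\top g$ as a linear combination, with total absolute weight $4$, of sums
\begin{equation}\label{eq:shift}
\frac1n\sum_iv_i\,h_\tau(y_i-m_{\pi(i)}),\qquad v\in\big\{(x_i^\top u)_i,\ (x_{\pi(i)}^\top u)_i,\ (\bar x^\top u)_i\big\}.
\end{equation}
Each such $v$ has $\|v\|_n\le1$. In particular $\|g\|\le4\tau$.

\begin{lemma}[{\bf uniform deviations}]\label{lem:unif}
W.h.p., for all $\theta$, all $s,W\ge0$ and all dyadic $\tau\le\rho$:
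\begin{enumerate}
\item[(i)] $|H(\theta,s)-\E H(\theta,s)|\le C\as\nu$;
\item[(ii)] $\big\|\frac1n\sum_i(\chi_W(y_i)-\E\chi_W(y_i))(x_i-\bar x)\big\|\le C\as\nu W$;
\item[(iii)] $\|g(\theta,\tau)-\E g(\theta,\tau)\|\le C\as\nu(\tau+\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Project the vector statistics on a unit vector $u$, and divide the three statistics by $1$, $W$ and $\tau$ respectively. Changing $y_i$ moves each normalized statistic by at most $4(1+|x_i^\top u|)/n$. By Cauchy--Schwarz, the adversary moves it by at most $4\bar\eps$. It remains to treat the data before the adversary acts.

Fix $u$ and $\tau$. We have
\[
\frac{\chi_W(z)}{W}=\int_{-1}^1\one\{z>lW\}\,dl-1,\qquad \frac{h_\tau(z)}{\tau}=\int_{-2}^2h_1'(l)\,\one\{z>l\tau\}\,dl .
\]
Split the double sums into cyclic shifts. Each normalized deviation is then a signed mixture, of bounded total mass, of the sums in (F1). The points $p_i$ are
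\[
(x_{\pi(i)},\omega^{-1}(y_i))\ \text{ in (i)},\qquad y_i\ \text{ in (ii)},\qquad (x_{\pi(i)},\omega^{-1}(y_i-l\tau))\ \text{ in (iii)}.
\]
The parameters $\theta,s,W$ enter only through the halfspace. So the expected supremum over them is at most $C\sqrt{d/n}$.

The squared bounded differences sum to at most $64/n$. By McDiarmid's inequality, the supremum is at most $C\sqrt{d/n}$ with probability $1-\mathrm e^{-20d}$. Take a union bound over a $1/2$-net of at most $5^d$ unit vectors. This proves (i), (ii), and (iii) for one $\tau$.

For the identity link, use $p_i=(x_{\pi(i)},y_i)$ in (iii). Then $\tau$ also enters only through the halfspace, so all $\tau$ are covered at once. For other links, $\sigma\ge2^{-n}\rho$, and we take a union bound over the $O(n)$ dyadic values in $[\sigma/n,\rho]$. For $\tau<\sigma/n$, use $\|g-\E g\|\le8\tau$.
\end{proof}

\begin{lemma}[{\bf initialization}]\label{lem:init}
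W.h.p., some $\theta\in\mathcal C$ has $\|\Delta\|\le Cw$.
\end{lemma}

\begin{proof}
\textbf{Step I: a good clipping level.} By regularity, more than $\gamma n$ indices have $|x_i^\top\ts|\ge\sqrt\gamma\rho$. By Markov's inequality, at most $\gamma n/4$ have $|x_i^\top\ts|>2\rho/\sqrt\gamma$. So at least $\gamma n/2$ indices satisfy
\[
a\sqrt\gamma\rho\le|m_i^\star|\le2\rho/\sqrt\gamma .
\]
Each of them is clean with $|e_i|\le2\sigma$ with probability at least $\as/2$, independently. Since $\as n\ge d/\nu^2$, Chernoff's bound gives at least $\gamma\as n/8$ such indices w.h.p.

For small $c_0$, (\ref{eq:small}) gives $\eps\le\as\nu<\gamma\as/8$ and $2\sigma\le a\sqrt\gamma\rho/2$. So one of these responses is left untouched by the adversary, and it yields a level $W\in[3\rho/\sqrt\gamma,\,C\rho]$. Fix this $W$ and write $\chi=\chi_W$.

\textbf{Step II: good pseudo-responses.} Let $z_i=\E\chi(m_i^\star+e)$, so that $|z_i-\chi(m_i^\star)|\le\sigma$. Take $k=\lceil\as N\rceil$, and take $j$ with $|jW/N-\bar z|\le W/N$. Then $N/k\le1/\as$ and $|1-\as N/k|\le1/(\as N)\le\nu$.

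Put $\zeta=\frac1n\sum_i(\tilde y_i-\chi(m_i^\star))x_i$. Since $\E\chi(y_i)-\as z_i$ does not depend on $i$,
\[
\zeta=\frac{N}{kn}\sum_i\big(\chi(y_i)-\E\chi(y_i)\big)(x_i-\bar x)+\frac1n\sum_i\Big[\frac{jW}N+\frac{\as N}{k}(z_i-\bar z)-\chi(m_i^\star)\Big]x_i .
\]
The first term has norm at most $C\nu W$ by Lemma \ref{lem:unif}(ii). Each bracket is at most $\sigma+3\nu W$ in absolute value. Hence $\|\zeta\|\le Cw$.

\textbf{Step III: the inner iteration.} The update is
\[
\Delta\leftarrow\Delta-\frac\mu8(V+\zeta),\qquad V=\frac1n\sum_i\big(\chi(m_i^\star)-\chi(m_i)\big)x_i,
\]
and $\|V\|\le\|\Delta\|$. Suppose $\|\Delta\|\le\rho$, so that $\|\theta\|\le2\rho$. Then at most $5\rho^2n/W^2\le\gamma n$ indices have $m_i^\star$ or $m_i$ clipped. Every term of $\langle V,\Delta\rangle$ is nonnegative, and the unclipped terms alone give $\langle V,\Delta\rangle\ge\mu\|\Delta\|^2$.

By (\ref{eq:contract}), the new error is at most $(1-\mu^2/64)\|\Delta\|+Cw$. For small $c_0$ this is again at most $\rho$. The iteration starts at $\|\Delta\|=\rho$, so it ends with $\|\Delta\|\le\rho/n+Cw\le Cw$.
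\end{proof}

\begin{lemma}[{\bf the cutoff}]\label{lem:cut}
Let $s^+(\theta)=(\|\Delta\|+\sigma)/(a\beta)$. On the events of Lemmas \ref{lem:unif} and \ref{lem:init}, we have $1-3\beta\le\hat\alpha/\as\le1+\beta$, and the following hold for every $\theta$.
\begin{enumerate}
\item[(i)] If $Q(s^+(\theta))\le\beta$, then $s(\theta)\le s^+(\theta)$.
\item[(ii)] If $s=s(\theta)$ is finite, then $|\delta_i|\le s+2\sigma$ for at least $(1-\gamma)n$ indices, and $\|\Delta\|\le(s+2\sigma)/\mu$.
\item[(iii)] If in addition $e$ is symmetric, then $|\delta_i|\le s$ for at least $(1-\gamma)n$ indices, and $\Pr[|e|>s]\le16\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_{ij}=\Pr[|\omega^{-1}(m_i^\star+e)-x_j^\top\theta|\le s]$. Put $P_{\rm in}=\frac1n\sum_iP_{ii}$ and $P_{\rm out}=\frac1{n^2}\sum_{i,j}P_{ij}$. The random outputs cancel in $\E H$, so $\E H=\as(P_{\rm in}-P_{\rm out})$. For small $c_0$, Lemma \ref{lem:unif}(i) gives
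\[
|H/\as-(P_{\rm in}-P_{\rm out})|\le\beta\quad\text{for all }\theta,s .
\]
The slope bounds on $\omega$ give $0\le P_{\rm out}\le Q(s)$ and
\[
\Pr[|\delta_i+e|\le as]\le P_{ii}\le\Pr[|\delta_i+e|\le s].
\]

It follows that $H\le(1+\beta)\as$ everywhere. At $s=s^+(\theta)$, Markov's inequality gives $P_{\rm in}\ge1-\beta$. So $H(\theta,s^+(\theta))\ge(1-3\beta)\as$ whenever $Q(s^+(\theta))\le\beta$. By (\ref{eq:small}), this applies to the candidate of Lemma \ref{lem:init}, which proves the bounds on $\hat\alpha$. Since $(1-4\beta)(1+\beta)\le1-3\beta$, it also proves (i).

At $s=s(\theta)$ we have $P_{\rm in}\ge(1-4\beta)(1-3\beta)-\beta\ge1-8\beta$. Therefore
\[
\frac1n\sum_i\Pr[|\delta_i+e|>s]\le8\beta .
\]
An index with $|\delta_i|>s+2\sigma$ contributes at least $1/2$ to the sum, so there are at most $16\beta n\le\gamma n$ of them. Regularity on the other indices gives $a^2\gamma\|\Delta\|^2\le(s+2\sigma)^2$. This proves (ii).

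For (iii), symmetry and the identity $|\delta_i|+|e|=\max_\pm|\delta_i\pm e|$ give $\frac1n\sum_i\Pr[|\delta_i|+|e|>s]\le16\beta$. Both claims follow.
\end{proof}

\begin{lemma}[{\bf local deviations}]\label{lem:local}
Let the features be strongly regular, $e$ symmetric and $\sigma>0$. With probability at least $0.99-O(n^{-10})$, for all $\|\Delta\|\le\sigma$ and all dyadic $\tau\le16\sigma/(a\beta)$,
\[
\|g(\theta,\tau)-\E g(\theta,\tau)\|\le C\sqrt{d/n}\,\Big(\|\Delta\|+\sigma\sqrt{\as+Q(\sigma)}\Big)+C\sigma\bar\eps .
\]
\end{lemma}

\begin{proof}
The adversary moves $g$ by at most $4\tau\bar\eps\le C\sigma\bar\eps$, so consider the data before it acts. If $\tau<\sigma/n$, the bound $\|g-\E g\|\le8\tau$ suffices, since $\as n\ge1$. This leaves $O(\log n)$ values of $\tau$.

\textbf{Step I: the value at $\ts$.} Strong regularity gives $\|x_i\|^2\le\psi^+(1)\le Cd$. At $\ts$, each row of $A$ has at most $nQ(2\tau)$ nonzero entries. So the vectors in (\ref{eq:rows}) satisfy
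\[
\|V_i\|\le C\sqrt d\,\tau\big(\one\{|y_i-m_i^\star|\le2\tau\}+Q(2\tau)\big).
\]
Averaging over $i$ for each fixed value of the random output gives
\[
\frac1n\sum_i\Pr[|y_i-m_i^\star|\le2\tau]\le\as+Q(2\tau),
\]
and $Q(2\tau)\le CQ(\sigma)$. The $V_i$ are independent, and $\E g(\ts,\tau)=0$ by Lemma \ref{lem:mean}. Hence
\[
\E\|g(\ts,\tau)\|^2\le C\tau^2(\as+Q(\sigma))\,d/n .
\]
Take square roots, sum the geometric series over $\tau$, and apply Markov's inequality. With probability $0.99$, all these $\tau$ satisfy $\|g(\ts,\tau)\|\le C\sigma\sqrt{(\as+Q(\sigma))d/n}$.

\textbf{Step II: the increments.} For $k\ge d$, strong regularity gives $\psi^+(k)\le Ck(n/k)^{1/3}$. So for a unit vector $u$, the $k$-th largest of the numbers $(x_i^\top u)^2$ is at most $C(n/k)^{1/3}$. Let $v$ be any weight vector in (\ref{eq:shift}), and let $J$ index its $d$ largest entries in absolute value. Then
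\begin{equation}\label{eq:weights}
\frac1n\sum_{i\in J}v_i^2\le C\Big(\frac dn\Big)^{2/3},\qquad \max_{i\notin J}v_i^2\le C\Big(\frac nd\Big)^{1/3},\qquad \frac1n\sum_{i\notin J}v_i^4\le C .
\end{equation}

Fix $u,\pi,v,\tau$ and a radius $r$. Let
\[
f_i(\theta)=h_\tau(y_i-m_{\pi(i)}(\theta))-h_\tau(y_i-m^\star_{\pi(i)}).
\]
Then $f_i(\ts)=0$ and $|f_i(\theta)-f_i(\theta')|\le|x_{\pi(i)}^\top(\theta-\theta')|$. We bound $\frac1n\sum_iv_i(f_i-\E f_i)$ over $\|\Delta\|\le r$.

By Cauchy--Schwarz, the indices in $J$ contribute at most $Cr(d/n)^{2/3}$. For the other indices, let $u'$ be a unit vector and apply (\ref{eq:weights}) also to $v'_i=x_{\pi(i)}^\top u'$. Treat the $d$ largest entries of $v'$ separately, and use Cauchy--Schwarz on the rest:
\[
\frac1n\sum_{i\notin J}v_i^2(v'_i)^2\le C\Big(\frac nd\Big)^{1/3}\Big(\frac dn\Big)^{2/3}+C\le C .
\]
By Hoeffding's inequality, the process $\frac1n\sum_{i\notin J}v_i(f_i-\E f_i)$ satisfies (F2) with $L=C/\sqrt n$. So the full sum is at most $Cr\sqrt{d/n}$ in absolute value on the ball, with probability $1-2\mathrm e^{-20d}$.

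Take a union bound over a $1/2$-net of vectors $u$, the $O(n)$ pairs $(\pi,v)$, the values of $\tau$, and the $O(\log n)$ dyadic radii in $[\sigma/n,2\sigma]$. W.h.p.,
\[
\|g(\theta,\tau)-\E g(\theta,\tau)-g(\ts,\tau)\|\le C\sqrt{d/n}\,(\|\Delta\|+\sigma/n).
\]
Adding Step I finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Work on the events of Lemmas \ref{lem:unif} and \ref{lem:init}, and write $\Delta_t=\ts-\theta_t$. By Lemma \ref{lem:cut}(i), the good candidate has $s(\theta)\le Cw$. Hence $s(\theta_0)\le Cw$, and Lemma \ref{lem:cut}(ii) gives $\|\Delta_0\|\le Cw$.

Assume inductively that $\|\Delta_t\|\le C_1w$, for a constant $C_1$ fixed at the end. If $c_0$ is small in terms of $C_1$, then (\ref{eq:small}) gives $Q(16s^+(\theta_t))\le\beta$ and $8s^+(\theta_t)\le\rho$. By Lemma \ref{lem:cut}(i),
\[
4s(\theta_t)\le\tau_t\le8s(\theta_t)\le8s^+(\theta_t),\qquad Q(2\tau_t)\le\beta,\qquad \tau_t\le\rho .
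\]
The effective step size $\eta=\mu\as/(8\hat\alpha)$ lies in $[\mu/16,3\mu/16]$. Let $F_t$ and $E_t$ be the functions $\E g/\as$ and $(g-\E g)/\as$ evaluated at $(\theta_t,\tau_t)$. By Lemma \ref{lem:unif}(iii),
\begin{equation}\label{eq:rec}
\|\Delta_{t+1}\|\le\|\Delta_t-\eta F_t\|+\|E_t\|,\qquad \|E_t\|\le C\nu(\|\Delta_t\|+\sigma).
\end{equation}
We take $c_0$ small enough that each term $C\nu\|\Delta_t\|$ below is at most $\frac{\mu^2}{128}\|\Delta_t\|$.

\textbf{Case (b).} Lemma \ref{lem:cut}(iii) supplies the remaining hypotheses of Lemma \ref{lem:step}. Thus $\|\Delta_t-\eta F_t\|\le(1-\mu^2/64)\|\Delta_t\|$, and (\ref{eq:rec}) gives the claim with $\xi=\nu$.

\textbf{Case (c).} Only the bound on $E_t$ changes. If $\|\Delta_t\|\ge\sigma$, then (\ref{eq:rec}) gives $\|E_t\|\le C\nu\|\Delta_t\|$. Otherwise $\tau_t\le16\sigma/(a\beta)$, and on the event of Lemma \ref{lem:local} we have $\|E_t\|\le C\nu\|\Delta_t\|+C\xi\sigma$.

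\textbf{Case (a).} Suppose first that $s(\theta_t)\ge2\sigma$. By Lemma \ref{lem:cut}(ii), $|\delta_i|\le\tau_t/2$ for at least $(1-\gamma)n$ indices. So Lemma \ref{lem:step} applies to the model with $e=0$. Restoring the noise changes each entry of $M$ by at most $\sigma$, and hence changes $F_t$ by at most $4\sigma$. The claim follows from (\ref{eq:rec}).

If instead $s(\theta_t)<2\sigma$, then $\|\Delta_t\|\le4\sigma/\mu$ and $\|F_t\|\le4\tau_t\le64\sigma$. So $\|\Delta_{t+1}\|\le C\sigma$.

In all three cases $\xi\le1$, and the constant $C$ in the recursion does not depend on $C_1$. Taking $C_1=128C/\mu^2$, with $C$ also large enough for the bound on $\Delta_0$, closes the induction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply (F3) to each set of $k$ rows with $t^2=k\log(\mathrm en/k)+20d$, and take a union bound over all sets and all $k$. W.h.p., the empirical second moment matrix has eigenvalues in $[1/2,2]$, so whitening changes norms only by a constant factor. On the same event, the whitened features satisfy $\psi^+(k)\le C(d+k\log(\mathrm en/k))$ for all $k$.

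For a small constant $\gamma$ and $n\ge Cd$, this gives $\psi^-(\lceil(1-\gamma)n\rceil)\ge n-\psi^+(\lfloor\gamma n\rfloor)\ge n/2$. So the features are strongly regular. Since $\eps\le\as$, it also gives
\[
\bar\eps\le C\eps\sqrt{\log(\mathrm e/\eps)}+C\sqrt{\as d/n}.
\]
By the density bound and the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ $Q(s)\le C(s/\rho+\sqrt{d/n})$ for all $s$. The assumptions now imply (\ref{eq:spread}), and also $Q(\sigma)\le C(\sigma/\rho+\as)$. Condition on the features and iterate Theorem \ref{thm:main}(c).
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let $P_\theta$ be the law of one sample. Let $\varphi$ be the density of $e$, and $\varphi_G$ that of $G$. Take $\theta,\theta'$ of norm at most $2\rho$. By convexity,
\[
\mathrm{KL}(P_\theta\|P_{\theta'})\le\as\|\theta-\theta'\|^2/(2\sigma^2).
\]

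For $\as\le1/2$ there is a second bound. Write $m=x^\top\theta$ and $m'=x^\top\theta'$. The conditional density of $y$ is at least $\varphi_G/2$. Bounding KL by the $\chi^2$ divergence,
\[
\mathrm{KL}(P_\theta\|P_{\theta'})\le2{\as}^2\,\E_x\int\frac{(\varphi(y-m)-\varphi(y-m'))^2}{\varphi_G(y)}\,dy .
\]
By Cauchy--Schwarz, the numerator is at most $(m-m')^2$ times the average of $\varphi'(y-z)^2$ over $z$ between $m$ and $m'$. Since $\sigma\le\rho$,
\[
\frac1{\varphi_G(y)}\le C\rho\,\mathrm e^{z^2/(100\rho^2)}\,\mathrm e^{(y-z)^2/(100\sigma^2)} .
\]
So the integral is at most
\[
C\rho\,\sigma^{-3}(m-m')^2\big(\mathrm e^{m^2/(100\rho^2)}+\mathrm e^{m'^2/(100\rho^2)}\big).
\]
Both $m$ and $m'$ are Gaussian with variance at most $4\rho^2$. By Cauchy--Schwarz, the expectation of this quantity is at most $C\rho\sigma^{-3}\|\theta-\theta'\|^2$. Combining the two bounds, for every $\as$,
\[
n\,\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac{Cd\,\|\theta-\theta'\|^2}{r_\star^2},\qquad r_\star=\frac{\sigma}{\as}\sqrt{\Big(\as+\frac\sigma\rho\Big)\frac dn}\le\sqrt2\,\rho .
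\]

Consider a ball of radius $cr_\star\le\rho/2$ around a vector of norm $\rho$. By a volume argument, it contains $2^d$ points at mutual distance at least $cr_\star/2$. For small $c$, their pairwise $n$-sample divergences are at most $(d\log2)/4$. By Fano's inequality, every estimator errs by at least $cr_\star/4$ at one of these points, with probability at least $1-\frac14-\frac1d\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sq}]
We may assume $k\ge1$, so $d\ge8$. Rescale so that $\rho^2+\sigma^2=1$, and write $\ts=\rho v$. Let $P_0=\mathcal N(0,I_{d+1})$, and let $L_v$ be the law of a clean sample. The data follow $P_v=\as L_v+(1-\as)P_0$. We write $Pf$ for the mean of $f$ under $P$.

\textbf{Step I: averaging over a set of directions.} Let $B$ be a subset of the unit sphere with normalized measure $b>0$, and let $\E_B$ denote the average over $v\in B$. For $f\in[0,1]$ and $p_0=P_0f$, we claim
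\begin{equation}\label{eq:sq}
(\E_BL_vf-p_0)^2\le p_0(1-p_0)\,\frac{6k}{d}\,b^{-1/k}.
\end{equation}

For a unit vector $u$, put $R_u=(u^\top v)^2/(1-(u^\top v)^2)$. For uniform $v$, this is a ratio of independent $\chi^2_1$ and $\chi^2_{d-1}$ variables. Since $k\le d/8$,
\[
\E R_u^k=\frac{(2k-1)!!}{(d-3)(d-5)\cdots(d-1-2k)}\le\Big(\frac{2k}d\Big)^k .
\]
H\"older's inequality then gives $\E_BR_u\le(2k/d)\,b^{-1/k}$.

Suppose $\sigma>0$. By Mehler's formula, $L_v$ has density $\ell_v=\sum_j\rho^j\mathsf h_j(v^\top x)\mathsf h_j(y)$ with respect to $P_0$, where $\mathsf h_j$ are the orthonormal Hermite polynomials. With $z=v^\top v'$,
\[
P_0(\ell_v\ell_{v'})-1=\frac{1}{1-\rho^2z}-1\le\rho^2z+\frac{2z^2}{1-z^2}.
\]
Average over independent $v,v'\in B$. The mean of $z$ is $\|\E_Bv\|^2$, which is at most $\sup_u\E_BR_u$. Hence
\[
\chi^2(\E_BL_v\,\|\,P_0)\le3\sup_u\E_BR_u .
\]
Now (\ref{eq:sq}) follows from Cauchy--Schwarz and $\mathrm{Var}_{P_0}f\le p_0(1-p_0)$.

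For $\sigma=0$, inequality (\ref{eq:sq}) holds for continuous $f$ by letting $\sigma\downarrow0$. It extends to measurable $f$ by approximation in $L^1(P_0+\E_BL_v)$.

\textbf{Step II: the oracle.} The oracle answers $p_0$ whenever this is valid, and answers truthfully otherwise. Let $p=P_vf$ and $D=|p-p_0|$. If $p_0$ is invalid, then $p(1-p)<nD^2$ and $D<nD^2$. Therefore
\[
p_0(1-p_0)\le p(1-p)+D<2nD^2 .
\]

Let $B$ be the set of $v$ for which $p_0$ is invalid and $p-p_0$ has a given sign, and suppose its measure $b$ is positive. Recall that $p-p_0=\as(L_vf-p_0)$. Averaging over $B$ and using (\ref{eq:sq}),
\[
\frac{p_0(1-p_0)}{2n}<{\as}^2\,p_0(1-p_0)\,\frac{6k}d\,b^{-1/k}.
\]
Hence $b\le(12kn{\as}^2/d)^k\le2^{-k}$.

Fix the algorithm's internal randomness, and consider the run in which every answer is $p_0$. The actual run coincides with it except on a set of directions of measure at most $2q\,2^{-k}$. The output $\hat\theta$ of this run does not depend on $v$. If $\|\hat\theta-\rho v\|\le\rho/2$, then $R_u\ge3$ for $u=\hat\theta/\|\hat\theta\|$. By the moment bound in Step I, this has probability at most $2^{-k}$. Adding the two probabilities proves the theorem.
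\end{proof}

\end{document}
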